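# The Exact Cost of Depth First Search on Randomly Evolving Forests

Claude

*Autonomous unpublished manuscript*

**Summary.** In the model of Presman and Sonin a decision maker tests the edges of a finite forest. A test brings a reward and either terminates the process or makes a random set of new edges available. The optimal index strategy may leave a subtree and come back to it later. We find how much is lost when a subtree may be abandoned but never revisited. If the rewards are nonnegative and at most $w$ edges can be available at once, the supremum of the ratio of the two optimal values is exactly $c_w$, where $c_1=1$ and $c_{w+1}=c_w+1/(4c_w)$. Thus $c_w\sim\sqrt{w/2}$. The same supremum is approached under ordinary discounting with a factor close to one. Permission to resume $k$ interrupted paths lowers it by at most a factor $k+1$. If only leaves can terminate the process, the supremum lies, for large $w$, between a constant times $\log w/\log\log w$ and $1+\log_2 w$.

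*Key words:* Markov decision process, forest, Gittins index, depth first search, prophet inequality.

## 1 Introduction

Presman and Sonin [11] proved that an index strategy is optimal for testing a randomly evolving forest. Their theorem extends the linear case of a theorem of Denardo, Rothblum and Van der Heyden [5]. Related index theorems are in Weiss [13] and Sethuraman and Tsitsiklis [12]. Presman and Sonin also noted that one feature of [5] is lost in their model: the optimal strategy need not be a series of depth first searches of paths.

Our first purpose is to find exactly how much of this feature can be recovered. Our second purpose is to identify the part of the model responsible for the loss.

Earlier results suggest that the loss should be a constant factor. For independent arms without branching, Farias and Madan [6] obtained constant factor guarantees for strategies that never return to an arm. Bowers, Lindgren and Waggoner [3] obtained essentially one half of the optimum by visiting independent search processes one after another. The latter result extends the prophet inequality of Krengel and Sucheston [9]. Prophet inequalities with a free choice of order were studied by Hill [8]. Agrawal, Sethuraman and Zhang [1] found the sharp constant $5/4$ for two-point distributions.

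We show that with branching no constant factor is possible, and we find the sharp factor for every bound $w$ on the number of simultaneously available edges. For $w=2$ it is $5/4$, and we do not regard this value as new. The main step is an inequality for two forests on which the depth first searcher is already at *unequal* disadvantages. It can be iterated, and it remains sharp under iteration.

A polynomial loss of depth first strategies is known in a different problem, the minimum cost evaluation of and-or trees (Greiner et al. [7]). We know of no earlier determination of the loss for branching bandits.

Section 2 recalls two earlier models, and Section 3 states the results. Section 4 explains the extremal example informally. Section 5 contains the lemmas, and Sections 6 and 7 prove the theorems. Section 8 treats discounting and lists open questions. A known bound that we need is proved in the Appendix.

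## 2 Depth first search in the earlier models

In the model of Mitten [10] every tree has one edge. No tree can be left unfinished, so every strategy is depth first.

In the binary forest (BF) model of [5] a tested edge passes or fails. A stem that passes makes all its immediate successors available. A leaf that passes brings a prize and terminates the process. Stems bring only costs. The optimal strategy follows a path until an edge fails, and then starts a new path from some available edge.

This is weaker than depth first search in the usual sense, because the new path may start in a subtree that was left earlier. We define both notions below. Our upper bounds use the narrower one, and the lower bounds in Theorems 1 and 2 hold even for the wider one.

## 3 The model and the results

We use the multiple forest (MF) model of [11], with quitting allowed. For an edge $e$ of a finite directed forest, $N(e)$ is the set of its immediate successors, and $T(e)$ consists of $e$ and all edges that follow it. The edge is a *leaf* if $N(e)=\emptyset$ and a *stem* otherwise. A *state* $x$ is a set of available edges, none of which follows another.

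At each step the decision maker (DM) quits or tests an edge $e\in x$. The test brings the reward $r(e)$. With probability $q(e)$ the process terminates. With probability $p_D(e)$, where $D\subset N(e)$, the edge *opens* the set $D$, and the state becomes $(x\setminus\{e\})\cup D$. Here $q(e)+\sum_Dp_D(e)=1$.

Strategies may be randomized and may depend on the history. For a strategy $\pi$, let $Q^\pi(x)$ be the probability of termination. Let $G^\pi(x)$ and $C^\pi(x)$ be the expected sums of the gains $r^+(e)$ and of the costs $r^-(e)$ over the tested edges. Put
$$R^\pi=G^\pi-C^\pi,\qquad R(x)=\max_\pi R^\pi(x).$$

A strategy is *depth first* (DF) if, for every $e$, its tests of edges from $T(e)$ occur at consecutive moments. It may leave any part of $T(e)$ untested. Let $R_{df}(x)$ be the largest expected reward of a DF strategy.

An edge $e$ is *resumed* on a trajectory if some edge of $N(e)$ is tested, but the test immediately after that of $e$ is not in $N(e)$. Let $R_k(x)$ be the largest expected reward of a strategy that resumes at most $k$ edges on every trajectory. Neither DF strategies nor the series of path searches in Section 2 resume any edge. Hence
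$$R_{df}\le R_0\le R_1\le\dots\le R.$$
Each of these classes consists of mixtures of finitely many nonrandomized members, so the maxima are attained.

The *width* $w(x)$ is the largest number of edges that can be available at once, starting from $x$. Equivalently,
$$w(x)=\sum_{e\in x}w(e),\qquad w(e)=\max\bigl(\{1\}\cup\{w(D):p_D(e)>0\}\bigr).$$
Define
$$c_1=1,\qquad c_{w+1}=c_w+\frac1{4c_w}.\tag{1}$$
The sequence begins $1,\ 5/4,\ 29/20$. Since $c_{w+1}^2=c_w^2+\frac12+\frac1{16c_w^2}$, we have $c_w^2=w/2+O(\log w)$.

**Theorem 1.** (a) *If $w(x)\le w$, then for every strategy $\pi$*
$$R_{df}(x)\ge \frac{G^\pi(x)}{c_w}-C^\pi(x).\tag{2}$$
*In particular, $R(x)\le c_wR_{df}(x)$ when all rewards are nonnegative.*

(b) *For every $w\ge1$ and $\delta>0$ there are a model with nonnegative rewards and a state $x$ of width $w$ such that*
$$R(x)\ge c_w-\delta,\qquad R_k(x)\le k+1+\delta\quad\text{for all }k\ge0.\tag{3}$$
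*In this model all stems have zero reward, and at most $3w-2$ edges become available on any trajectory.*

For nonnegative rewards and width at most $w$, the suprema of $R/R_{df}$ and $R/R_0$ are therefore both equal to $c_w$. The supremum of $R/R_k$ lies between $c_w/(k+1)$ and $c_w$. If instead we bound by $n$ the number of edges that become available on a trajectory, the supremum of $R/R_{df}$ has exact order $\sqrt n$.

Guarantees that scale the gains but not the costs were used for Pandora's box problem by Boodaghians et al. [2]. When costs are present, no bound on $R/R_{df}$ is possible. Indeed, precede the example (b) for $w=2$ and $\delta<1/8$ by an edge with reward $-9/8$ that surely opens $x$. Then $R>0=R_0$.

Call a model with initial state $x$ *two-branched* if $x$ and all sets $D$ with $p_D(e)>0$ have at most two elements. Define its *branching depth* by $d(\emptyset)=0$ and
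$$d(e)=\max\bigl(\{0\}\cup\{d(D):p_D(e)>0\}\bigr),\qquad d(\{e,e'\})=1+\max\{d(e),d(e')\}.$$
Here and below we identify $e$ with $\{e\}$.

**Theorem 2.** *Let the rewards be nonnegative.*

(a) *Over two-branched models of branching depth at most $d$, the suprema of $R/R_{df}$ and $R/R_0$ equal $(5/4)^d$.*

(b) *Over all forests with at most $n$ edges, both suprema lie between $\kappa n^{\log_3(5/4)}$ and $c_n$, where $\kappa>0$ is an absolute constant.*

Among the extensions made in [11], it is termination on stems that permits a polynomial loss.

**Theorem 3.** (a) *If $q(e)=0$ for every stem and $w(x)\le w$, then (2) holds with $1+\log_2w$ in place of $c_w$.*

(b) *For all large $n$ there is a BF model with zero costs and at most $n$ edges, and hence of width at most $n$, in which $R/R_{df}\ge\kappa\log n/\log\log n$. Here $\kappa>0$ is an absolute constant.*

## 4 One elementary situation

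This section is informal. Suppose that some project is worth $c$ to an unrestricted DM and $1$ to a depth first DM. We offer both of them two trees.

The first tree begins with a harmless test. On rare occasions it reveals a greatly enlarged copy of the project, with probability times enlargement equal to $1-m$. Otherwise it offers a copy of size $m$, which can be entered only by giving up everything else. The second tree is one leaf with $r=q=m$.

The depth first DM has three sensible plans:

- She tests the leaf first and then plays the first tree, earning $m+(1-m)\cdot1=1$.
- She makes the harmless test and falls back on the small copy, earning $(1-m)+m=1$.
- She makes the harmless test and falls back on the leaf, again earning $(1-m)+m=1$.

The unrestricted DM can put the leaf between the harmless test and the small copy. She earns
$$(1-m)c+m+(1-m)mc=c+m-m^2c.$$
For $m=1/(2c)$ this is $c+1/(4c)$. Only one of the two copies ever appears, so the width grows by one. This explains (1). Lemmas 2 and 3 show that no other way of spending width produces a greater loss.

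## 5 Auxiliary results

For $\lambda\ge0$ put
$$U_x(\lambda)=\max_\pi\,[R^\pi(x)-\lambda Q^\pi(x)].$$
Let $W_x(\lambda)$ be the same maximum over DF strategies. Both functions are nonnegative, convex and piecewise linear, with slopes in $[-1,0]$. Both vanish for $x=\emptyset$. For one edge,
$$U_e(\lambda)=\Bigl[r(e)-\lambda q(e)+\sum_Dp_D(e)U_D(\lambda)\Bigr]^+,\tag{4}$$
and the same equation holds for $W$.

Let a state be split into disjoint parts $x$ and $y$. Use a DF strategy $\pi$ in $x$, and when it quits, use an optimal DF strategy in $y$. The combined strategy is DF, and its value is $R^\pi-\lambda Q^\pi+(1-Q^\pi)W_y(\lambda)$. Hence
$$W_{x\cup y}(\lambda)\ge s+W_x(\lambda+s)\qquad\text{for }0\le s\le W_y(\lambda).\tag{5}$$

**Remark 1.** If $x$ and $y$ are single edges, every DF strategy treats their trees one after the other. In that case $W_{x\cup y}(\lambda)$ equals the right side of (5) at $s=W_y(\lambda)$, maximized over the two orders of $x$ and $y$.

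**Lemma 1.** *For a state split into disjoint parts $x$ and $y$,*
$$U_{x\cup y}(\lambda)\le U_x(\lambda)+U_y(\lambda)-\int_\lambda^\infty U_x'(s)U_y'(s)\,ds.\tag{6}$$

This is the integral bound of Whittle [14]; see also Brown and Smith [4]. The Appendix gives a proof for our setting.

For $c\ge1$ let $U^c$ be the function $U$ of the model with rewards $r_c=r^+/c-r^-$. The function $W$ always refers to the original rewards. We say that $c$ *serves* $x$ if
$$U^c_x(\lambda)\le W_x(\lambda)\quad\text{for all }\lambda\ge0.$$
Then every larger number also serves $x$.

**Remark 2.** Since $r_c\le r$, equation (4) shows that $c$ serves $e$ whenever it serves every $D$ with $p_D(e)>0$.

**Lemma 2.** *Let a state $x$ be split into disjoint parts $x_1,x_2$. If $\gamma_i$ serves $x_i$ and $\gamma_1\ge\gamma_2$, then $c=\gamma_1+\gamma_2^2/(4\gamma_1)$ serves $x$.*

Proof. Fix $\lambda\ge0$. Put $u=W_x(\lambda)$, $\rho_i=\gamma_i/c$ and $z=\gamma_2/\gamma_1$. Then $\rho_2=z\rho_1$ and $\rho_1(1+z^2/4)=1$. For $s\ge0$ define
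$$f_i(s)=\rho_i^{-1}U^c_{x_i}(\lambda+\rho_is),\qquad m_i=f_i(0),\qquad \varphi_i=-f_i'.$$
The functions $\varphi_i$ are nonnegative and nonincreasing. As $\rho_i\le1$, we have $r_c\le\rho_ir_{\gamma_i}$. Therefore
$$f_i(s)\le U^{\gamma_i}_{x_i}(\lambda/\rho_i+s)\le U^{\gamma_i}_{x_i}(\lambda+s)\le W_{x_i}(\lambda+s).$$
Applying (5) in both orders gives
$$u\ge m_2+f_1(m_2),\qquad u\ge m_1+f_2(m_1).\tag{7}$$
In particular $m_1,m_2\le u$. Lemma 1 gives
$$U^c_x(\lambda)\le\rho_1(m_1+zm_2)-I,\qquad I=\int_0^\infty\varphi_1(s/\rho_1)\,\varphi_2(s/\rho_2)\,ds.\tag{8}$$

Put $\sigma=m_1+m_2-u$. If $\sigma\le0$, the right side of (8) is at most $\rho_1u\le u$, as required.

Let $\sigma>0$. Then $m_1,m_2\ge\sigma$, and (7) says that
$$\int_0^{m_2}\varphi_1\ge\sigma,\qquad\int_0^{m_1}\varphi_2\ge\sigma.$$
Put $S=\min\{\rho_1m_2,\rho_2m_1\}$. The mean of a nonincreasing function over $[0,s]$ is nonincreasing in $s$. So the two factors in $I$ have means at least $\sigma/m_2$ and $\sigma/m_1$ over $[0,S]$. By Chebyshev's inequality for two nonincreasing functions,
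$$I\ge\frac{S\sigma^2}{m_1m_2}=\rho_1\sigma^2\min\Bigl\{\frac1{m_1},\frac z{m_2}\Bigr\}.$$
With $t=u-m_1=m_2-\sigma\ge0$, inequality (8) now yields
$$\frac{U^c_x(\lambda)}{\rho_1}\le u+z\sigma-(1-z)t-\sigma^2\min\Bigl\{\frac1{m_1},\frac z{m_2}\Bigr\}.\tag{9}$$

If the minimum is $1/m_1$, the right side of (9) is at most
$$u+z\sigma-\sigma^2/u\le u(1+z^2/4).$$

If the minimum is $z/m_2$, put $\tau=t/m_2$, so that $\sigma=m_2(1-\tau)$. Since $2z-1\le z^2$, the right side of (9) equals
$$u+m_2\bigl[(2z-1)\tau-z\tau^2\bigr]\le u+m_2z(z\tau-\tau^2)\le u+uz^3/4\le u(1+z^2/4).$$

In both cases $U^c_x(\lambda)\le\rho_1(1+z^2/4)u=u$. ∎

**Lemma 3.** *If $i\ge j\ge1$, then $c_i+c_j^2/(4c_i)\le c_{i+j}$.*

Proof. For $j=1$ this is (1). Each increment of the sequence $c_w^2$ lies in $[1/2,9/16]$. For $j\ge2$ it follows that $c_j^2\le(9j+7)/16\le8j/9$. Since $c_j\le c_i$,
$$\Bigl(c_i+\frac{c_j^2}{4c_i}\Bigr)^2\le c_i^2+\frac9{16}c_j^2\le c_i^2+\frac j2\le c_{i+j}^2.\qquad∎$$

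The last lemma is needed for the examples.

**Lemma 4.** *Suppose that after some history all edges of a set $y$ are available. Suppose also that from then on a strategy always resumes at most $k$ edges of the trees $T(e)$, $e\in y$. Then its conditional expected reward from these trees is at most $R_k(y)$.*

Proof. Starting from $y$, imitate the given strategy. Simulate its tests outside these trees by private randomization, and quit if a simulated test terminates the process. The tests inside the trees have the same joint law as before. Deleting outside tests from a trajectory cannot create a resumed edge. Thus the imitation resumes at most $k$ edges. ∎

## 6 Proof of Theorem 1

**(a)** We show that $c_{w(x)}$ serves every nonempty state $x$. The induction is on the number of edges in $\bigcup_{e\in x}T(e)$.

If $x$ is one edge, apply Remark 2, noting that every $c\ge1$ serves $\emptyset$. Otherwise split $x$ into nonempty parts with $w(x_1)\ge w(x_2)$ and apply Lemmas 2 and 3. At $\lambda=0$ the resulting inequality gives (2).

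**(b)** Fix $\varepsilon\in(0,1)$. We construct models $M_w$, each started from the set of its roots. The model $M_1$ is one leaf with $r=q=1$. Given $M_w$, put $m=1/(2c_w)\le1/2$. The model $M_{w+1}$ has two roots $a$ and $g$, a further edge $b$, and two copies of $M_w$.

- The edge $g$ is a leaf with $r(g)=q(g)=m$.
- The edge $a$ has $r(a)=q(a)=0$. With probability $\varepsilon$ it opens the roots of a copy $M'$ whose rewards are multiplied by $(1-m)/\varepsilon$. Otherwise it opens $b$.
- The edge $b$ has $r(b)=0$ and $q(b)=1-\varepsilon$. With probability $\varepsilon$ it opens the roots of a copy $M''$ whose rewards are multiplied by $m/\varepsilon$.

At most one copy is opened. So $M_w$ has width $w$, and at most $3w-2$ edges become available on a trajectory.

*The unrestricted value.* Let $v=R(M_w)$. Test $a$, and if $M'$ opens, play it optimally. Otherwise test $g$, then $b$, and then play $M''$ optimally. This gives
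$$R(M_{w+1})\ge(1-m)v+(1-\varepsilon)\bigl[m+(1-m)mv\bigr]\ge(1-\varepsilon)\bigl[(1-m^2)v+m\bigr].\tag{10}$$
Since $(1-m^2)c_w+m=c_{w+1}$, induction yields $R(M_w)\ge(1-\varepsilon)^{w-1}c_w$.

*The restricted values.* We prove by induction on $w$ that
$$R_k(M_w)\le u_k:=k+1+(w-1)\varepsilon\quad\text{for all }k\ge0.$$
This is clear for $w=1$. Assume it for $w$, and consider a nonrandomized strategy in $M_{w+1}$ that resumes at most $k$ edges. We bound the rewards from the copies by Lemma 4.

Suppose that the first test is $g$. Conditionally on survival, the copies contribute at most $(1-m)u_k+mu_k=u_k$. The total is at most $m+(1-m)u_k\le u_k$.

Suppose that the first test is $a$. The event that $M'$ opens contributes at most $(1-m)u_k+\varepsilon m$, the second term coming from $g$. If $b$ opens and the strategy does not quit, there are two cases.

1. The next test is $b$. The process survives with probability $\varepsilon$, so the conditional reward is at most $mu_k+\varepsilon m$.
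2. The next test is $g$. A later test of $b$ makes $a$ a resumed edge. This is forbidden if $k=0$, and otherwise it leaves at most $k-1$ resumptions for $M''$. In either case the conditional reward is at most $m+m(u_k-1)=mu_k$.

The total is therefore at most $u_k+2\varepsilon m\le u_k+\varepsilon$, which completes the induction. For small $\varepsilon$ we obtain (3). ∎

## 7 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** By Remark 2 and Lemma 2 with $\gamma_1=\gamma_2$, the number $(5/4)^d$ serves the initial state of every two-branched model of branching depth at most $d$. This gives the upper bound in (a). The upper bound in (b) follows from Theorem 1, since $w(x)\le n$.

For the lower bounds, repeat the construction of Section 6 with $m=1/2$ at every step and with a different edge $g$. Now $g$ has zero reward, terminates with probability $(1-\varepsilon)/2$, and opens nothing with probability $1/2$. With probability $\varepsilon/2$ it opens a third copy of the preceding model, with rewards multiplied by $1/\varepsilon$.

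Let $v$ and $u$ be the values $R$ and $R_0$ of the preceding model. Test $a,g,b$ in this order until a copy opens, and then play that copy optimally. This earns
$$\frac v2+(1-\varepsilon)\Bigl(\frac v2+\frac v4\Bigr)\ge(1-\varepsilon)\frac54v.$$

Now take a strategy that resumes no edge. By Lemma 4, the untested trees $T(g)$ and $T(a)$ are worth at most $u/2$ and $u$ to it. If it starts with $g$, it earns at most $u/2+(1+\varepsilon)u/2$. If it starts with $a$, the two cases of Section 6 bound its reward by
$$\frac u2+\frac{\varepsilon u}2+\max\Bigl\{\frac u2+\frac{\varepsilon u}2,\ \frac u2\Bigr\}=(1+\varepsilon)u.$$

After $d$ steps we have a two-branched model of branching depth $d$ with
$$\frac R{R_0}\ge\Bigl(\frac54\cdot\frac{1-\varepsilon}{1+\varepsilon}\Bigr)^d.\tag{11}$$
Letting $\varepsilon\to0$ proves (a). The numbers of edges satisfy $n_0=1$ and $n_{d+1}=3n_d+3$. Hence $n_d<3^{d+1}$, which proves (b). ∎

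**Proof of Theorem 3(a).** Let $Z^h$ be the function $U$ for the rewards $r^+-hr^-$. It is nonincreasing in $h$. For nonempty $x$ we prove, by induction on the number of edges, that
$$Z^h_x(\lambda)\le hW_x(\lambda)\qquad\text{for }\lambda\ge0,\quad h\ge1+\log_2w(x).\tag{12}$$

For a leaf, $Z^h_e\le Z^1_e=W_e$. For a stem, (12) follows from (4), because $q(e)=0$ and $r^+-hr^-\le hr$.

Otherwise split $x$ into nonempty parts with $w(x_2)\le w(x)/2$, and put $s=W_{x_2}(\lambda)$. By induction,
$$Z^h_{x_2}(\lambda+s)\le Z^{h-1}_{x_2}(\lambda)\le(h-1)s.$$
The slopes of $Z^h_x$ are at least $-1$, and the integral in (6) is nonnegative. Together with (5), this gives
$$Z^h_x(\lambda)\le s+Z^h_x(\lambda+s)\le s+hW_{x_1}(\lambda+s)+(h-1)s\le hW_x(\lambda).$$
Taking $\lambda=0$ in (12) proves the assertion. ∎

**Proof of Theorem 3(b).** Fix an integer $J\ge1$ and put $\eta=Je^{-J/8}$. Let $M$ be a BF tree with zero costs, scaled so that $R_{df}(M)=1$. Put $v=R(M)$. We build trees $B_0,\dots,B_J$ whose stems all have $r=q=0$.

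The root of $B_0$ surely opens two edges. One is a leaf with $r=J/4$ and $q=1$. The other is a stem that passes with probability $\varepsilon$ and then opens a copy of $M$ with rewards multiplied by $1/\varepsilon$. The root of $B_{j+1}$ passes with probability $1/2$ and then opens two copies of $B_j$.

*The depth first value.* The stem leading to $M$ has the function $W_M(\varepsilon\lambda)$, which tends to $1$ as $\varepsilon\to0$. All functions $W$ are Lipschitz with constant one, so we may pass to the limit in (4) and in Remark 1. The functions $W_{B_j}$ converge to nonincreasing functions $F_j$ given by
$$F_0(\lambda)=1+(J/4-\lambda)^+,\qquad F_{j+1}(\lambda)=\tfrac12\bigl[F_j(\lambda)+F_j(\lambda+F_j(\lambda))\bigr].$$
By induction $F_j\ge1$, and hence $F_{j+1}(\lambda)\le\frac12[F_j(\lambda)+F_j(\lambda+1)]$. Let $\xi$ be binomial with parameters $J$ and $1/2$. Hoeffding's inequality gives $P(\xi\le J/4)\le e^{-J/8}$, so
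$$F_J(0)\le EF_0(\xi)\le1+\eta/4.$$

*The unrestricted value.* In $B_J$, first test all accessible stems outside the copies of $M$. If a copy has opened, play it optimally. Otherwise test a leaf if one is available.

The number $\nu$ of copies of $B_0$ reached is the size of generation $J$ of a branching process with offspring mean and variance one. Thus $E\nu=1$ and $E\nu^2=1+J$. By the Cauchy–Schwarz inequality, $P(\nu>0)\ge1/(1+J)$. Some copy of $M$ opens with probability $E[1-(1-\varepsilon)^\nu]=\varepsilon+O(\varepsilon^2)$. As $\varepsilon\to0$, the reward therefore tends to
$$v+(J/4)P(\nu>0)\ge v+1/8.$$

*Iteration.* For small $\varepsilon$, the ratio $R/R_{df}$ of $B_J$ is at least $(v+1/9)/(1+\eta)$. The tree $B_J$ has at most $2^{J+3}$ times as many edges as $M$.

Start from one leaf and repeat the construction $K$ times with $J=\lceil16\ln K\rceil$. For large $K$ we have $K\eta\le1$. The final ratio is then at least
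$$(1+\eta)^{-K}(1+K/9)\ge K/27.$$
The number of edges is at most $2^{(J+3)K}=\exp(O(K\log K))$. Taking $K$ to be a small multiple of $\log n/\log\log n$ completes the proof. ∎

## 8 Ordinary discounting and concluding remarks

When $q(e)=1-\beta$ for all edges, the MF model is a branching bandit with discount factor $\beta$. The index of [11] is then the Gittins index up to normalization. The constants $c_w$ remain sharp in this setting.

**Proposition 1.** *For every $w\ge1$, $\delta>0$ and all $\beta<1$ sufficiently close to one, (3) holds in some model of width $w$ with nonnegative rewards and $q\equiv1-\beta$.*

Proof. Start with one leaf of reward $1$, and change each step of Section 6 as follows.

- Let $m$ be the largest number of the form $1-\beta^j$, $j\ge1$, not exceeding $1/(2c_w)$. Replace $g$ by a chain of $j$ edges, each with reward $1-\beta$.
- Replace $b$ by a chain of $l$ edges with zero rewards, where $\beta^l\le\varepsilon$. Its last edge opens $M''$, whose rewards are now multiplied by $m/\beta^l$.
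- Multiply both outcome probabilities of $a$ by $\beta$.

In a chain, each edge opens its successor unless the process terminates. The widths are unchanged. Inequality (10) holds with an additional factor $\beta$. So the lower bound for $R(M_w)$ tends to $c_w$ as $\beta\to1$ and $\varepsilon\to0$.

For the restricted values, consider a nonrandomized strategy from the moment it tests $a$. The chain $g$ can contribute at most $m$, and the estimate for the event that $M'$ opens is unchanged. If the chain $b$ is run to its end directly after $a$, the estimate of case 1 applies. Otherwise $M''$ can open only after $a$ or an edge of this chain has been resumed, and the estimate of case 2 applies. The reward from this moment is thus at most $u_k+\varepsilon$.

If $i$ edges of the chain $g$ precede $a$, the total is at most
$$(1-\beta^i)+\beta^i(u_k+\varepsilon)\le u_k+\varepsilon.$$
A strategy that never tests $a$ earns at most $m$. The induction of Section 6 therefore goes through. ∎

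As is usual for prophet inequalities, the exact constants are approached through rare events with large rewards. A polynomial loss does not require such a limit. With $\varepsilon=1/20$, the ratio (11) is at least $1.13^d$. In that example all probabilities come from a fixed finite set, and all rewards are bounded by a fixed power of the number of edges.

Three questions remain open.

1. In terms of the total number of potential edges, Theorem 2 places the exponent of the loss between $\log_3(5/4)\approx0.203$ and $1/2$. We have not determined it.
2. The two bounds of Theorem 3 differ by a factor of order $\log\log w$.
3. For fixed $k$ the supremum of $R/R_k$ has order $\sqrt w$. We do not know its order when $k$ grows with $w$.

## 9 Appendix

Proof of Lemma 1. For a state $x$ put $V_x(s)=s+U_x(s)$. This is the optimal value when quitting pays $s$. The function $U_x$ is eventually equal to a constant $b_x\ge0$. The right derivative of $V_x$ is the distribution function of a nonnegative random variable $Y_x$ with finitely many values. Hence
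$$V_x(s)=b_x+E\max\{Y_x,s\},\qquad P(Y_x>s)=-U_x'(s).$$

Fix $\lambda\ge0$, take $Y_x$ and $Y_y$ independent, and put
$$H(x,y)=b_x+b_y+E\max\{Y_x,Y_y,\lambda\}=b_y+EV_x(\max\{Y_y,\lambda\}).$$
Clearly $H\ge\lambda$. For $e\in x$ write $x_D=(x\setminus\{e\})\cup D$. The Bellman equation gives
$$r(e)+\sum_Dp_D(e)V_{x_D}(s)\le V_x(s).$$
Substitute $s=\max\{Y_y,\lambda\}$, take expectations and use $b_y\ge0$. We obtain
$$r(e)+\sum_Dp_D(e)H(x_D,y)\le H(x,y).$$
The symmetric inequality holds for $e\in y$. By induction on the number of edges, $V_{x\cup y}(\lambda)\le H(x,y)$. Finally,
$$H(x,y)-\lambda=U_x(\lambda)+U_y(\lambda)-E\min\{(Y_x-\lambda)^+,(Y_y-\lambda)^+\}.$$
By independence, the last expectation is the integral in (6). ∎
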